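# Convex, concave or quadric: the reach of secant stepsizes in nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoai and Thai proved convergence of their adaptive proximal gradient method NPG2 on nonconvex problems when the directional derivative of the smooth term is *quasiconvex along every segment*. We determine all functions with this property. Such a function is convex, concave, a quadratic divided by an affine function, or an affine function plus or minus the square root of a quadratic. On the whole space it is convex, concave or quadratic. This follows from a rigidity theorem, valid in every dimension and without any regularity assumption, for functions that are convex or concave on each line. We also prove that these are exactly the functions for which a *secant curvature test* certifies descent of a proximal gradient step. We then extend the stepsize rule that Hoai and Thai designed for quadratics to the whole class, and find its parameter threshold on each family. For NPG2 itself we enlarge the range $c_0<1$ to $c_0<\sqrt5-1$, and show that for real-valued regularizers the exact range is $c_0\le\sqrt2$.

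**Keywords** proximal gradient method · adaptive stepsize · generalized convexity · fractional programming · quadrics

**Mathematics Subject Classification (2020)** 90C26 · 90C32 · 26B25 · 65K05

## 1 Introduction

### 1.1 Problem description and motivation

We study the composite problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x)\tag{P}$$

under the following conditions.

**Assumption 1**

*(A1) $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed and convex, with domain $C$.*

*(A2) $f:\mathbb R^n\to(-\infty,+\infty]$ is closed, it is finite and differentiable on an open set containing $C$, and $\nabla f$ is continuous on $C$.*

*(A3) $F$ attains its minimum value $F_*$.*

The proximal gradient method generates

$$x^{k+1}=\operatorname{Prox}_{t_kg}\big(x^k-t_k\nabla f(x^k)\big).\tag{1.1}$$

Many adaptive rules choose $t_k$ from the last two gradients, without evaluating $f$. Whether a step from $x$ to $y$ decreases $F$ is governed by the first of the two quantities

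$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad S_f(x,y)=\langle\nabla f(y)-\nabla f(x),y-x\rangle .$$

The gradients reveal only the second, which equals $D_f(y,x)+D_f(x,y)$. For convex $f$ both summands are nonnegative, so $S_f$ bounds $D_f$. To go beyond convexity, Hoai and Thai [8, Assumption 3(ii)] introduced the following condition.

**Assumption 2** *For all $u,v\in C$, the function $h_{uv}(t)=\langle\nabla f(u+t(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$.*

They verified it for convex functions, concave functions, indefinite quadratics, and ratios of a quadratic to a positive affine function. These examples have little in common at first sight, which suggests that they belong to a much larger class. We ask: *which functions satisfy Assumption 2, and could a weaker condition serve the same purpose?*

It turns out that exactly one family is missing from their list, and that no weaker condition allows $S_f$ to certify descent.

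**Related works:** Stepsizes based on gradient differences were developed for convex problems by Malitsky and Mishchenko [13,14] and Latafat et al. [11]. The rule with summable growth factors is due to Hoai et al. [9]. In [8] it is applied to (P) in three forms, each with a tolerance $c_0$:

- NPG1, for convex $f$ with locally Lipschitz gradient and $c_0<1/\sqrt2$;
- NPG2, under Assumption 2, with a globally Lipschitz gradient and $c_0<1$;
- NPG-quad, for quadratic $f$ and $c_0<2$.

The nonconvex methods of Lan et al. [10], Yagishita and Ito [16], Ye et al. [17] and Li et al. [12] do not need Assumption 2, but their curvature estimates use values of $f$. Theorem 4.1 explains why $S_f$ alone could not play that role.

On the geometric side, it is classical that a nonplanar doubly ruled surface is a quadric [7]. Surfaces of order two were studied by Marchaud [15]. Buekenhout [6] and Bisztriczky [5] characterized quadrics among nondegenerate subsets of projective space which have tangent hyperplanes and which contain every line meeting them in three points. Our planar argument uses the same three-line mechanism as this classical theory. The hypotheses of [5,6], however, are not available here. Our graph lies over an arbitrary convex domain, it is not assumed differentiable or nondegenerate, and a line may share a segment with it and then leave it.

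### 1.2 Contributions

Throughout, $\ell$ denotes an affine function and $q$ a polynomial of degree at most two.

1. We prove that a function on an open convex set is convex or concave on every segment if and only if it is convex, concave, or of one of the forms
$$f=\frac q\ell\quad(\ell>0),\qquad\qquad f=\ell\pm\sqrt q\quad(q>0).\tag{1.2}$$
Not even continuity is assumed (Theorem 3.1).

2. We show that this property is equivalent to Assumption 2. It is also equivalent to the validity of the secant test as a descent certificate for *some* positive tolerance. Tolerance $2$ is valid exactly for concave and quadratic functions (Theorem 4.1).

3. We extend NPG-quad to the whole class, under the name NPG-sec, and determine its threshold on each family (Theorems 5.1 and 6.1). The guarantee for quadratics is from [8].

| Smooth term | NPG-sec converges for | It can fail for |
|---|---|---|
| concave | every $c_0$ | no $c_0$ |
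| quadratic | $c_0<2$ | every $c_0>2$ |
| convex | $c_0\le1$ | every $c_0>1$ |
| $q/\ell$ | $c_0\le1$ | every $c_0>1$ |
| $\ell\pm\sqrt q$ | $c_0\le1$ | every $c_0>1$ |

4. Under the hypotheses of [8], we prove that NPG2 converges for $c_0<\sqrt5-1$. For real-valued $g$, the classification gives the exact range $c_0\le\sqrt2$. It also gives finite termination without a global Lipschitz constant when $c_0<1/\sqrt2$ (Corollary 5.1).

### 1.3 Structure of the paper

Section 2 collects the tools. Section 3 proves the classification, and Section 4 relates it to descent. Section 5 analyzes the algorithms, and Section 6 constructs the problems on which they fail. Section 7 concludes.

## 2 Preliminaries

**Definition 2.1** A real function on a convex set is *inflection-free* if its restriction to every segment is convex or concave. The alternative may depend on the segment.

Such a function is convex or concave on the whole intersection of its domain with any line. Indeed, a triple violating convexity and a triple violating concavity would lie in one segment.

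A point $x\in C$ is *stationary* for (P) if $-\nabla f(x)\in\partial g(x)$. The first lemma is standard; see [3].

**Lemma 2.1** *Let $x\in C$, $t>0$ and $y=\operatorname{Prox}_{tg}(x-t\nabla f(x))$. Then $\xi=(x-y)/t-\nabla f(x)$ belongs to $\partial g(y)$, and*

$$F(x)-F(y)\ge\frac{\|y-x\|^2}{t}-D_f(y,x).\tag{2.1}$$

*Proof* The inclusion is the optimality condition defining $y$. Add $f(x)-f(y)$ to both sides of $g(x)-g(y)\ge\langle\xi,x-y\rangle$. ∎

**Lemma 2.2** *Let $U,V\subset\mathbb R^n$ be nonempty open sets. There is a nonempty open set $U'\subset U$ with the following property. If $\phi:U\to\mathbb R$ is a polynomial of degree at most $d$ on every segment of $U$ with direction in $V$, then $\phi$ is a polynomial of degree at most $d$ on $U'$.*

*Proof* Choose a basis of $\mathbb R^n$ in $V$, and let $U'\subset U$ be an open box in these coordinates. Lagrange interpolation in one variable at a time shows that $\phi$ is a polynomial on $U'$. If its degree exceeded $d$, its leading homogeneous part would vanish on the open set $V$, which is impossible. ∎

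Two lines in $\mathbb R^3$ are *skew* if they are not coplanar. We use the following classical facts; see [7].

**Lemma 2.3** *Three pairwise skew lines lie on a hyperboloid of one sheet or a hyperbolic paraboloid $\{Q=0\}$, where $\deg Q=2$. This surface contains every line that meets all three. On it, $\nabla Q\ne0$ and the Gaussian curvature is negative. Near each of its points it has coordinates whose coordinate curves are straight segments.*

## 3 The class of inflection-free functions

In this section $\Omega\subset\mathbb R^n$ is nonempty, open and convex. In Lemmas 3.1–3.5, $f:\Omega\to\mathbb R$ is inflection-free, and no regularity is assumed.

The *chord* $\operatorname{ch}(x,v)$ is the intersection of $\Omega$ with the line through $x\in\Omega$ in direction $v\neq0$. A chord is *flat* if $f$ is affine on it, *positive* if $f$ is convex but not affine on it, and *negative* if $f$ is concave but not affine on it. A *saddle* is a point lying on both a positive and a negative chord.

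**Lemma 3.1** *The function $f$ is locally Lipschitz. The pairs $(x,v)$ for which $\operatorname{ch}(x,v)$ is positive form an open set, and so do those for which it is negative.*

*Proof* Let $\psi$ be convex on an interval with midpoint $m$, and let $|\psi|\le M$ at $m$ and at both endpoints. Then $\psi\le M$, and $\psi(t)\ge2\psi(m)-\psi(2m-t)\ge-3M$. Thus $|\psi|\le3M$, and the same holds for concave $\psi$. Applying this one coordinate at a time bounds $f$ on any closed box in $\Omega$ in terms of its values at $3^n$ points.

Now let $|f|\le M$ on a ball $B(x_0,2r)\subset\Omega$, and take distinct $x,y\in B(x_0,r)$. Extend $[x,y]$ by length $r$ at each end. The difference quotient of $f$ on $[x,y]$ lies between those on the two extensions, so its absolute value is at most $2M/r$.

Finally, a chord is positive exactly when some triple on it strictly violates concavity. By continuity this persists under small changes of $(x,v)$. Negative chords are treated in the same way. ∎

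**Lemma 3.2** *If $f$ is neither convex nor concave, there is a saddle in no neighbourhood of which $f$ is affine.*

*Proof* Positive and negative chords both exist. We distinguish two cases.

*Case 1: $f$ is not affine on any nonempty open set.* Any saddle will do, so suppose there is none. The union $\Omega^+$ of the positive chords and the union $\Omega^-$ of the negative chords are then disjoint nonempty open sets, and every chord meeting both is flat. Choose open balls $U,V$ with $U\subset\Omega^+$ and $U+V\subset\Omega^-$. Lemma 2.2 with $d=1$ makes $f$ affine on an open set, a contradiction.

*Case 2: $f$ is affine on an open ball $B$.* After subtracting an affine function, $f=0$ on $B$. We use the fact that a convex function of one variable vanishing on an interval is nonnegative, while a concave one is nonpositive.

We first show that $f$ has one sign. Suppose $f(y)>0>f(z)$, and pick $m\in(y,z)$ with $f(m)=0$. For each $b\in B$, the fact just stated, together with convexity or concavity, gives $f=0$ on $[b,m]$. Hence $f$ vanishes on the balls $(1-\epsilon)m+\epsilon B$ for $0<\epsilon\le1$. Fix $b\in B$ and translate $[y,z]$ by $\epsilon(b-m)$. For small $\epsilon$, the function $f$ takes both signs on the translated segment and vanishes on a subinterval. This is impossible.

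Replacing $f$ by $-f$ if necessary, assume $f\ge0$. On a negative chord, $f$ is concave, nonnegative and not identically zero, so it is strictly positive. Choose a point $x$ of this chord near which the restriction of $f$ is not affine. A chord joining $x$ to $B$ is positive because $f(x)>0$. Thus $x$ is the required saddle. ∎

The next lemma produces a piece of a quadric. The main point is to exclude degenerate configurations of flat chords.

**Lemma 3.3** *Let $n=2$, and let $f$ be neither convex nor concave. Then the graph of $f$ over some nonempty open set lies on a surface as in Lemma 2.3.*

*Proof* Choose affine coordinates in which the saddle of Lemma 3.2 is $0$, the horizontal chord through $0$ is positive, and the vertical one is negative. By Lemma 3.1 there are $\delta\in(0,1)$ and an open square $U\subset\Omega$ centred at $0$ such that chords meeting $U$ are positive if their slope is $\pm\delta$, and negative if it is $\pm1/\delta$.

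Since intervals are connected, each $x\in U$ lies on a flat chord $A_x$ with slope in $[\delta,1/\delta]$, and on a flat chord $B_x$ with slope in $[-1/\delta,-\delta]$. Fix such chords, and let $a_x,b_x\subset\mathbb R^3$ be the lines containing the graph of $f$ over them. After shrinking $U$, the chords $A_x$ and $B_y$ cross inside $\Omega$ for all $x,y\in U$. Therefore

$$a_x\cap b_y\ne\emptyset\qquad\text{for all }x,y\in U.\tag{3.1}$$

Call $y\in U$ *bent* if the restriction of $f$ to the horizontal or the vertical chord through $y$ is not affine near $y$.

*Claim: if $y$ is bent and $a_x\ne a_y$, then $a_x$ and $a_y$ are skew.*

Suppose that they lie in a plane. The plane is not vertical, since otherwise $A_x=A_y$. It is therefore the graph of an affine function $\ell$. By (3.1), each line $b_z$ lies in this plane unless it passes through a common point of $a_x$ and $a_y$.

If the two lines are parallel, then $f=\ell$ on $U$. Otherwise let $p\in\mathbb R^2$ be the projection of their common point. Then $f=\ell$ on $U\setminus K$, where $K$ is the closed union of the lines through $p$ with slopes in $[-1/\delta,-\delta]$. The line containing $A_y$ passes through $p$ with positive slope, so it meets $K$ only at $p$. If $y\ne p$, it follows that $f=\ell$ near $y$. If $y=p$, the horizontal and vertical lines through $y$ meet $K$ only at $y$, so $f=\ell$ on both of them near $y$. In every case $y$ is not bent. This proves the claim, and the same argument applies to the lines $b_x$.

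Suppose $f$ were affine on all horizontal and vertical sections of $U$. It would then be an affine function plus $c\,x_1x_2$, and flatness of $A_0$ would force $c=0$. This contradicts the choice of the saddle. So $f$ is not affine on some section, nor, by continuity, on nearby parallel sections. Each of these contains a bent point.

Take two distinct bent points $y,y'$. We cannot have both $A_y=A_{y'}$ and $B_y=B_{y'}$, so by symmetry assume $A_y\ne A_{y'}$. Choose $x\in U\setminus(A_y\cup A_{y'})$. By the claim, $a_x,a_y,a_{y'}$ are pairwise skew. By (3.1), the surface through them contains every $b_z$, and hence the graph over $U$. ∎

**Lemma 3.4** *Let $n=2$, and let $f$ be neither convex nor concave. Then $f$ is real analytic, and there is a polynomial $Q(x,z)$ of degree two with*

$$Q(x,f(x))=0,\qquad\partial_zQ(x,f(x))\ne0\qquad\text{for all }x\in\Omega .$$

*Proof* Take $Q$ from Lemma 3.3, and let $W\neq\emptyset$ be the interior of $\{x\in\Omega:Q(x,f(x))=0\}$. Fix $\bar x\in\Omega\cap\overline W$, and let $M$ be a Lipschitz constant of $f$ near $\bar x$.

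For $x\in W$ near $\bar x$, expanding $Q(x+h,f(x+h))=0$ gives

$$\langle\nabla_xQ,h\rangle+\partial_zQ\cdot\big(f(x+h)-f(x)\big)=O(\|h\|^2),$$

with the derivatives taken at $(x,f(x))$. Hence $\|\nabla_xQ\|\le M|\partial_zQ|$ there, and by continuity also at $(\bar x,f(\bar x))$. Since $\nabla Q\ne0$ on the surface, $\partial_zQ(\bar x,f(\bar x))\ne0$.

Near this point the surface is therefore the graph of an analytic function $\varphi$ with $\det\nabla^2\varphi<0$. By Lemma 2.3, $\bar x$ has a neighbourhood $R\subset\Omega$ with curvilinear coordinates ranging over an open rectangle $I\times J$, whose coordinate curves are segments on which $\varphi$ is affine. Since $f$ is continuous, we may take $R$ so small that, for $x\in R$, we have $Q(x,f(x))=0$ if and only if $f(x)=\varphi(x)$.

Let $x\in W\cap R$, and let $v$ be the direction of a coordinate segment through $x$. Then $f=\varphi$ near $x$ and $v^T\nabla^2\varphi(x)v=0$. The Hessian is nonsingular, so its quadratic form takes both signs arbitrarily near $v$. Thus $\operatorname{ch}(x,v)$ is a limit of positive chords and also of negative chords. By Lemma 3.1 it is flat. Consequently $f=\varphi$ on the entire coordinate segment.

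The set $W\cap R$ contains an open coordinate rectangle $I'\times J'$. The preceding paragraph gives $I'\times J\subset W$, and a second application gives $I\times J\subset W$. So $\bar x\in W$. As $\Omega$ is connected, $W=\Omega$. ∎

We now pass to arbitrary dimension.

**Lemma 3.5** *If $f$ is neither convex nor concave, then $Q(x,f(x))=0$ on $\Omega$ for some polynomial $Q(x,z)$ of degree at most two that depends on $z$.*

*Proof* By Lemmas 3.1 and 3.2, the saddles form a nonempty open set. We may assume that $0$ is a saddle and $f(0)=0$. Choose open balls $U,V$ not containing $0$ such that every $x\in U$ is a saddle with $\operatorname{ch}(0,x)$ positive, and $\operatorname{ch}(0,v)$ is negative for every $v\in V$.

For $x\in U$ and $v\in V$, Lemma 3.4 applies on the plane $\Pi=\operatorname{span}\{x,v\}$. Normalizing the coefficient of $z$ gives

$$f=l_\Pi+q_\Pi+m_\Pi f+a_\Pi f^2\qquad\text{on }\Omega\cap\Pi,\tag{3.2}$$

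where $l_\Pi,m_\Pi$ are linear forms, $q_\Pi$ is a quadratic form and $a_\Pi$ is a constant. In particular, $\psi(t)=f(tx)$ satisfies

$$\psi=l_\Pi(x)\,t+q_\Pi(x)\,t^2+m_\Pi(x)\,t\psi+a_\Pi\psi^2.\tag{3.3}$$

The function $\psi$ is analytic and not affine, so $\chi=\psi-\psi'(0)t$ vanishes at $0$ to a finite order $j\ge2$. The functions $t,t^2,t\chi,\chi^2$ vanish to the distinct orders $1,2,j+1,2j$. They are thus linearly independent, and so are $t,t^2,t\psi,\psi^2$, which span the same space.

It follows that the four coefficients in (3.3) depend on $x$ alone and not on $\Pi$. Denote them by $l(x),q(x),m(x),a(x)$. Every segment of $U$ with direction in $V$ lies in one of the planes $\Pi$. By Lemma 2.2, the functions $l,q,m,a$ are polynomials of degrees at most $1,2,1,0$ on a nonempty open set $U'\subset U$. The polynomial $m$ has no constant term, because $m(sx)=sm(x)$ for $s$ near $1$. Hence

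$$Q(x,z)=l(x)+q(x)+m(x)z+az^2-z$$

depends on $z$, and (3.2) gives $Q(x,f(x))=0$ on $U'$.

Fix $x\in U'$ and consider any chord through $x$. If it is not flat, then together with a chord of the opposite sign through the saddle $x$ it spans a plane to which Lemma 3.4 applies. So $f$ is analytic along every chord through $x$. The identity $Q(\cdot,f(\cdot))=0$ extends along these chords, which cover $\Omega$. ∎

**Theorem 3.1 (classification)** *A function $f:\Omega\to\mathbb R$ is inflection-free if and only if at least one of the following holds:*

*(i) $f$ is convex or concave;*

*(ii) $f=q/\ell$ with $\ell>0$ on $\Omega$;*

*(iii) $f=\ell+\sqrt q$ or $f=\ell-\sqrt q$ with $q>0$ on $\Omega$.*

*Proof* On a segment, $q/\ell$ is either a quadratic or an affine function plus a constant multiple of $1/\ell$. Also, along a segment,

$$(\sqrt q)''=\frac{2qq''-(q')^2}{4q^{3/2}},$$

and the numerator is constant. So all the listed functions are inflection-free.

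Conversely, let $f$ be inflection-free and suppose that (i) fails. Write the polynomial of Lemma 3.5 as $az^2+r(x)z+s(x)$, with $r$ affine and $\deg s\le2$.

If $a=0$, then $rf=-s$ and $r\not\equiv0$. If $r$ had a zero in $\Omega$, then $s$ would vanish on an open piece of the hyperplane $\{r=0\}$. Then $r$ would divide $s$, and the continuous function $f$ would be affine. So $r$ has constant sign, and (ii) holds.

If $a\ne0$, completing the square gives $(f-\ell)^2=q$. Suppose $q(x_0)=0$ at some $x_0\in\Omega$. This is a local minimum of $q$, so $q(x)=\|B(x-x_0)\|^2$ for some matrix $B$. If $\operatorname{rank}B\ge2$, the set $\{x\in\Omega:q(x)>0\}$ is connected, so $f-\ell=\pm\|B(x-x_0)\|$ with a fixed sign. If $\operatorname{rank}B\le1$, then $f-\ell$ is affine or is plus or minus the absolute value of an affine function. In both cases (i) holds, a contradiction. Thus $q>0$ on $\Omega$, and (iii) follows by continuity. ∎

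**Corollary 3.1** *An inflection-free function on $\mathbb R^n$ is convex, concave or quadratic.*

*Proof* A positive affine function on $\mathbb R^n$ is constant. A positive $q$ on $\mathbb R^n$ has the form $\|B(x-x_0)\|^2+c$ with $c>0$, so $\sqrt q$ is convex. ∎

*Remark 3.1*

(i) Family (iii) is the one absent from [8]. An example is $\sqrt{1+x_1^2-x_2^2}$ on the strip $|x_2|<1$.

(ii) The members that are neither convex nor concave are analytic and depend on finitely many parameters. No such member can be changed on a small ball without leaving the class.

(iii) A polynomial of degree at least three cannot have either form in (1.2). It is therefore inflection-free on $\Omega$ only if it is convex or concave there.

## 4 When the secant test certifies descent

In this section $C$ is any nonempty convex set and $f$ satisfies (A2). Theorem 3.1 applies to the relative interior $\operatorname{ri}C$ within the affine hull of $C$.

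**Definition 4.1** A number $c>0$ is *safe* for $f$ if the following holds for every proper closed convex $g$ with $\operatorname{dom}g\subset C$, every $x\in\operatorname{dom}g$ and every $t>0$. With $y=\operatorname{Prox}_{tg}(x-t\nabla f(x))$,

$$t\,S_f(x,y)\le c\|y-x\|^2\quad\Longrightarrow\quad F(y)\le F(x).$$

For quadratic $f$, the left-hand inequality is the test used by NPG-quad. We write $s^+=\max\{s,0\}$.

**Lemma 4.1** *The number $c$ is safe if and only if*

$$c\,D_f(y,x)\le S_f(x,y)^+\qquad\text{for all }x,y\in C.\tag{4.1}$$

*Proof* Sufficiency follows from (2.1). For necessity, take $x\ne y$ and $t>0$. Let $g$ be the indicator of $[x,y]$ plus the linear function with gradient $(x-y)/t-\nabla f(x)$. The proximal gradient step from $x$ is then $y$, and (2.1) is an equality. The number $s=\|y-x\|^2/t$ can take any positive value. So $S_f(x,y)\le cs$ implies $D_f(y,x)\le s$ for every $s>0$, which is (4.1). ∎

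For the two forms in (1.2), define the *weight* by $w=\ell$ and $w=\sqrt q$ respectively. The next identity expresses the classical symmetry of polarity with respect to a quadric.

**Lemma 4.2** *If $f$ has one of the forms (1.2) on $\operatorname{ri}C$, then*

$$D_f(y,x)=\frac{w(y)}{w(x)+w(y)}\,S_f(x,y)\qquad\text{for all }x,y\in\operatorname{ri}C.\tag{4.2}$$

*Proof* Work in the affine hull of $C$. Let $Q=\ell z-q$ or $Q=\pm\frac12((z-\ell)^2-q)$, according to the form. At $X=(x,f(x))$ we have $Q(X)=0$ and $\nabla Q(X)=w(x)(-\nabla f(x),1)$. The same holds at $Y=(y,f(y))$. Since $Q$ is quadratic,

$$0=2\big(Q(Y)-Q(X)\big)=\langle\nabla Q(X)+\nabla Q(Y),Y-X\rangle=w(x)D_f(y,x)-w(y)D_f(x,y).$$

Combine this with $S_f(x,y)=D_f(y,x)+D_f(x,y)$. ∎

**Theorem 4.1** *The following statements are equivalent:*

*(i) Assumption 2 holds;*

*(ii) $f$ is inflection-free on $C$;*

*(iii) $f$ is convex or concave on $C$, or has one of the forms (1.2) on $\operatorname{ri}C$;*

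*(iv) $D_f(x,y)D_f(y,x)\ge0$ for all $x,y\in C$;*

*(v) $c=1$ is safe;*

*(vi) some $c>0$ is safe.*

*Moreover, $c=2$ is safe if and only if $f$ is concave or quadratic on $C$. A number $c>2$ is safe if and only if $f$ is concave on $C$.*

*Proof* Since $h_{vu}(t)=-h_{uv}(1-t)$, statement (i) says that every $h_{uv}$ is both quasiconvex and quasiconcave, that is, monotone. This is (ii). Theorem 3.1 and continuity give (ii) ⇔ (iii).

On a segment where $f$ is convex, both factors in (iv) are nonnegative, and where it is concave both are nonpositive. So (ii) ⇒ (iv). Under (iv), $D_f(y,x)>0$ implies $D_f(y,x)\le S_f(x,y)$, which gives (v) by Lemma 4.1. Clearly (v) ⇒ (vi).

Suppose that (ii) fails, so some continuous $h=h_{uv}$ is not monotone. There are then $\alpha<\beta$ such that $h(\alpha)=h(\beta)$ and $h-h(\alpha)$ has one strict sign on $(\alpha,\beta)$. The corresponding points $x,y$ satisfy $S_f(x,y)=0$ and $D_f(y,x)=-D_f(x,y)\ne0$. One of these two numbers is positive, so (4.1) fails for every $c>0$. Hence (vi) ⇒ (ii).

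For concave $f$ we have $D_f\le0$, so every $c$ is safe. For quadratic $f$ we have $D_f=S_f/2$, so $2$ is safe. If $c>2$ is safe, adding (4.1) for $(x,y)$ and $(y,x)$ gives $cS_f\le2S_f^+$. Thus $S_f\le0$ and $f$ is concave.

Finally, let $2$ be safe and let $f$ not be concave. By (4.1), $D_f(y,x)=S_f(x,y)/2$ whenever $S_f(x,y)\ge0$.

If $f$ is convex, this holds for all pairs, and we recall the known argument that $f$ is then quadratic (cf. [2]). The function $\chi(t)=D_f(x+t(y-x),x)$ satisfies $t\chi'=2\chi$, so $\chi(t)=\chi(1)t^2$. Thus $f$ is quadratic on every segment. By Lemma 2.2 it is quadratic on a relatively open subset of $C$, and hence, along segments, on all of $C$.

If $f$ is not convex, it has one of the forms (1.2). By (4.2), $w(x)=w(y)$ on the nonempty relatively open set of pairs with $S_f(x,y)>0$. The analytic function $w$ is therefore constant, and $f$ is a polynomial of degree at most two. ∎

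*Remark 4.1* For strictly convex $f$, (4.1) says that $c-1$ is at most the symmetry coefficient of Bauschke et al. [1]. Note also that the necessity in Theorem 4.1 concerns tests based on $S_f$. The more conservative test of NPG2 uses $\|\nabla f(y)-\nabla f(x)\|$. With a small enough tolerance it also certifies descent for other functions, such as those with a bi-Lipschitz gradient.

## 5 Proximal gradient algorithms for the inflection-free class

For the iterates (1.1), put $u^k=(x^k-x^{k+1})/t_k$ and

$$\lambda_k=t_k\frac{\|\nabla f(x^{k+1})-\nabla f(x^k)\|}{\|x^{k+1}-x^k\|},\qquad\mu_k=t_k\frac{S_f(x^k,x^{k+1})}{\|x^{k+1}-x^k\|^2}.$$

Then $|\mu_k|\le\lambda_k$. If $u^k=0$, the point $x^k$ is stationary, so we assume that this never occurs.

---

**Algorithm 5.1** (NPG2 if $\theta_k=\lambda_k$; NPG-sec if $\theta_k=\mu_k$)

**Step 0.** Choose $x^0\in C$, $t_{-1}=t_0>0$, $0<c_1<c_0$, a tolerance $\varepsilon\ge0$ and a nonnegative summable sequence $\{\gamma_k\}$. Set $k=0$.

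**Step 1.** Compute $x^{k+1}$ by (1.1). If $\|u^k\|<\varepsilon$, stop.

**Step 2.** If $\theta_k>c_0$, set $t_{k+1}=c_1t_k/\theta_k$ (a *reset*). Otherwise set $t_{k+1}=(1+\gamma'_k)t_k$, where

$$\gamma_k'=\begin{cases}\gamma_k,&t_k\ge t_{k-1},\\ \min\{\gamma_k,\sqrt{1+t_k/t_{k-1}}-1\},&t_k<t_{k-1}.\end{cases}$$

**Step 3.** Increase $k$ by one and return to Step 1.

---

NPG2 is Algorithm 4.1 of [8] with the upper bound on $c_0$ removed. NPG-sec coincides with NPG-quad for quadratic $f$, and its resets are multiples of the long Barzilai–Borwein stepsize [4]. We take $\varepsilon=0$ unless stated otherwise.

**Assumption 3** *There is $L>0$ such that, for NPG2, $\nabla f$ is $L$-Lipschitz on $C$. For NPG-sec we require only $S_f(x,y)\le L\|y-x\|^2$ on $C$.*

The first lemma follows [8, Lemmas 4.1 and 4.2].

**Lemma 5.1** *Under Assumptions 1 and 3,*

$$\min\{t_0,c_1/L\}\le t_k\le\bar t:=t_0\prod_{i\ge0}(1+\gamma_i).$$

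*There is $\bar k$ such that $\theta_k\le c_0$ and $t_{k+1}\ge t_k$ for all $k\ge\bar k$.*

*Proof* Since $\theta_k\le Lt_k$, a reset gives $t_{k+1}\ge c_1/L$. Other steps do not decrease the stepsize, which proves the lower bound. After $r$ resets, $t_k\le(c_1/c_0)^r\bar t$. This gives the upper bound and shows that there are finitely many resets. ∎

**Lemma 5.2** *Let Assumptions 1–3 hold, and put $\kappa=\min\{1,1/(2L\bar t)\}$. For all $k$,*

$$\frac{F(x^k)-F(x^{k+1})}{t_k}\ge\big(1-\mu_k^++\kappa(\mu_k^+)^2\big)\|u^k\|^2,\tag{5.1}$$

$$\|u^{k+1}\|^2\le(1-2\mu_k+\lambda_k^2)\|u^k\|^2.\tag{5.2}$$

*Proof* The function $h=h_{x^kx^{k+1}}$ is monotone, and $H:=h(1)-h(0)=\mu_kt_k\|u^k\|^2$. If $H\le0$, then $D_f(x^{k+1},x^k)\le0$.

If $H>0$, put $E=Lt_k^2\|u^k\|^2$. Assumption 3 gives $h(s)-h(0)\le Es$, and in particular $H\le E$. Hence

$$D_f(x^{k+1},x^k)\le\int_0^1\min\{H,Es\}\,ds=H-\frac{H^2}{2E}\le(\mu_k-\kappa\mu_k^2)\,t_k\|u^k\|^2 .$$

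In both cases (2.1) gives (5.1).

Let $\xi^{k+1}=u^k-\nabla f(x^k)\in\partial g(x^{k+1})$, and let $v=u^k+\nabla f(x^{k+1})-\nabla f(x^k)$. Then $v-u^{k+1}=\xi^{k+1}-\xi^{k+2}$. Monotonicity of $\partial g$ gives $\langle v-u^{k+1},u^{k+1}\rangle\ge0$, so $\|u^{k+1}\|\le\|v\|$. Expanding $\|v\|^2$ gives (5.2). ∎

Inequality (5.2), and the idea of adding a residual term to the objective, are familiar from [14,17].

**Theorem 5.1** *Let Assumptions 1–3 hold. Suppose that one of the following conditions is satisfied:*

*(a) the method is NPG-sec and $c_0\le1$;*

*(b) the method is NPG2 and $c_0<\sqrt5-1$;*

*(c) the method is NPG2, $f$ is convex on $C$, and $c_0\le\sqrt2$;*

*(d) $f$ is concave on $C$;*

*(e) $f$ has one of the forms (1.2) and $c_0<1+\rho$, where $\rho=\inf_{x,y\in\operatorname{ri}C}w(x)/w(y)$.*

*Then $\sum_k\|u^k\|^2<\infty$. In particular, $u^k\to0$ and $\min_{k\le K}\|u^k\|=O(K^{-1/2})$. Every cluster point of $\{x^k\}$ is stationary.*

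*Proof* For $\beta\ge0$, define

$$\Phi_k=\frac{F(x^k)-F_*}{t_k}+\beta\|u^k\|^2\ge0.$$

Let $k\ge\bar k$. Since $t_{k+1}\ge t_k$, Lemma 5.2 gives

$$\Phi_k-\Phi_{k+1}\ge\big[1-\mu_k^++\kappa(\mu_k^+)^2+\beta(2\mu_k-\lambda_k^2)\big]\|u^k\|^2.\tag{5.3}$$

In each case we find $\sigma>0$ with $\Phi_k-\Phi_{k+1}\ge\sigma\|u^k\|^2$.

(a) Take $\beta=0$. As $\mu_k^+\le1$, the bracket is at least $\kappa(1-\mu_k^++(\mu_k^+)^2)\ge3\kappa/4$.

(b) Take $\beta=1/4$. The bracket is at least $1-|\mu_k|/2-\lambda_k^2/4\ge1-c_0/2-c_0^2/4>0$.

(c) Take $\beta=(1-\kappa)/2$. As $\mu_k\ge0$ and $\lambda_k^2\le2$, the bracket is at least $\kappa(1-\mu_k+\mu_k^2)\ge3\kappa/4$.

(d) Take $\beta=0$. As $\mu_k\le0$, the bracket equals $1$.

(e) Take $\beta=0$. By (4.2) and continuity, $D_f(y,x)\le S_f(x,y)^+/(1+\rho)$ on $C$. Using this in (2.1) gives $\sigma=1-c_0/(1+\rho)$.

Summation yields $\sum_{k\ge\bar k}\|u^k\|^2\le\Phi_{\bar k}/\sigma$.

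Let $x^{k_j}\to\bar x$. The values $F(x^k)$ are bounded above and $F$ is closed, so $\bar x\in C$. We have $x^{k_j+1}\to\bar x$ and $\xi^{k_j+1}\to-\nabla f(\bar x)$. The graph of $\partial g$ is closed, so $\bar x$ is stationary. ∎

Cases (c)–(e) use different arguments, and these cannot be mixed along one trajectory. The classification shows that for real-valued $g$ one of them always applies to the entire problem.

**Corollary 5.1** *Let Assumptions 1 and 2 hold with $C=\mathbb R^n$.*

*(i) If $\nabla f$ is Lipschitz and $c_0\le\sqrt2$, the conclusions of Theorem 5.1 hold for NPG2.*

*(ii) If $\nabla f$ is only locally Lipschitz and $c_0<1/\sqrt2$, NPG2 stops after finitely many iterations for every $\varepsilon>0$.*

*Proof* By Corollary 3.1, $f$ is convex, concave or quadratic. Part (i) follows from case (c), case (d), or case (e) with $\rho=1$.

For (ii), quadratics are covered by (i). For convex $f$, the method is an instance of NPG1. By [8, Lemma 3.3 and Theorem 3.2], under the present hypotheses its iterates converge and its stepsizes are bounded away from zero. Hence $u^k\to0$.

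For concave $f$, suppose that $\|u^k\|\ge\varepsilon$ for all $k$. By (2.1),

$$\varepsilon\sum_k\|x^{k+1}-x^k\|\le\sum_kt_k\|u^k\|^2\le F(x^0)-F_* .$$

The iterates thus stay in a ball, on which $\nabla f$ is Lipschitz. As in Lemma 5.1, $\inf_kt_k>0$. The middle sum then diverges, a contradiction. ∎

## 6 Sharpness of the parameter ranges

The examples below work for every choice of $c_1\in(0,c_0)$ and of the summable sequence $\{\gamma_k\}$. Put

$$\tau_k=t_0\prod_{i<k}(1+\gamma_i),\qquad\tau_\infty=\lim_k\tau_k.$$

If the sequence (1.1) with stepsizes $\tau_k$ has $\theta_k\le c_0$ for all $k$, then by induction it is the sequence generated by Algorithm 5.1. We say that the method *fails* if $\inf_k\|u^k\|>0$.

**Theorem 6.1** *In each case below there are a problem satisfying Assumptions 1–3 and initial values $x^0,t_0$ for which the method fails:*

*(i) NPG-sec with $c_0>1$, where $g$ is the indicator of a simplex and $f$ has either prescribed form in (1.2);*

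*(ii) NPG-sec with $c_0>1$, or NPG2 with $c_0>\sqrt2$, where $g=0$ and $f$ is convex on $\mathbb R^3$;*

*(iii) either method with $c_0>2$, where $g=0$ and $f$ is quadratic.*

*Proof* (i) Take $t_0=1$ and an integer $N\ge5$ with $(1+1/N)^3\le c_0$. Choose $K$ such that $T:=\tau_K$ satisfies $\tau_\infty\le(1+1/N)T$.

Let $C$ be the unit simplex with vertices $e_0,\dots,e_{K+N}$. Define the successor $s(i)=i+1$ for $i<K+N$, and $s(K+N)=K$. Two indices are *neighbours* if one is the successor of the other. Put

$$\alpha=\frac{2(1+1/N)}T,\qquad p_i=N^i,\qquad b_i=\begin{cases}2(K-i),&i\le K,\\ 2(i-K)/(NT),&i\ge K.\end{cases}$$

Let $A$ be the symmetric matrix with the following entries:

- $A_{i,i+1}=-\alpha p_i$ for $K\le i<K+N$;
- $0$ on the diagonal and at all other pairs of neighbours;
- a large constant $M>0$ everywhere else.

Let $f$ be either of the functions

$$\langle b,x\rangle+\frac{x^TAx}{2\langle p,x\rangle},\qquad\qquad\langle b-p,x\rangle+\sqrt{x^T(pp^T+A)x}.$$

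All entries of $pp^T+A$ are positive, because $\alpha<N$. Both functions are therefore smooth on a compact convex neighbourhood of $C$, outside which we set $f=+\infty$. Assumptions 1–3 hold. For both choices,

$$m_{ij}:=\partial_jf(e_i)=b_j+A_{ij}/p_i .$$

The projection of $e_i-t\nabla f(e_i)$ onto $C$ equals $e_{s(i)}$ exactly when

$$t(m_{ii}-m_{i,s(i)})\ge2,\qquad t(m_{ij}-m_{i,s(i)})\ge1\quad\text{for }j\ne i,s(i).\tag{6.1}$$

We check (6.1) for $t\ge1$ when $i<K$, and for $t\ge T$ when $i\ge K$. The difference $m_{ii}-m_{i,s(i)}$ equals $2$ in the first case and $2/T$ in the second, so the first inequality holds. The second holds for non-neighbours $j$ once $M$ is large.

It remains to consider $s(j)=i$. If $A_{ij}=0$, then $m_{ij}=b_j>b_i=m_{ii}$. Otherwise $j=i-1\ge K$, and

$$m_{ii}-m_{ij}=\frac2{NT}+\frac\alpha N=\frac1T\Big(\frac4N+\frac2{N^2}\Big)\le\frac1T .$$

In both cases the second inequality of (6.1) follows.

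Starting from $e_0$ with stepsizes $\tau_k$, the iterates therefore reach $e_K$ at step $K$, and then cycle through $e_K,\dots,e_{K+N}$. Since $S_f(e_i,e_j)=-A_{ij}(1/p_i+1/p_j)$, every step has

$$\mu_k\le\frac{\tau_k}2\,\alpha\Big(1+\frac1N\Big)\le\Big(1+\frac1N\Big)^3\le c_0 .$$

No reset occurs, and $\|u^k\|\ge\sqrt2/\tau_\infty$.

(ii) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $\mathrm i$ for the imaginary unit. For $0<\eta\le1$, define the 4-periodic sequences

$$p_j=\big(\mathrm i^{\,j},\,(-1)^j\eta\big),\qquad z_j=\tfrac12\big((1+\mathrm i)\,\mathrm i^{\,j},\,(-1)^j\eta\big).$$

Then $z_j-z_{j+1}=p_j$. For $p_i\ne p_j$, the number $\langle z_j,p_j-p_i\rangle$ is one of $\eta^2$, $1$ and $1+\eta^2$.

Let $P=\operatorname{conv}\{p_0,\dots,p_3\}$, let $\delta=\eta^2/12$, and set

$$f(x)=\max_{p\in P}\Big\{\langle p,x\rangle-\frac\delta2\|p\|^2\Big\}.$$

This function is convex, and it is minimized at $0$ because $0\in P$. Its gradient is the projection of $x/\delta$ onto $P$, so it is Lipschitz. Moreover, $\nabla f(x)=p_j$ exactly when $\langle x-\delta p_j,p_j-p_i\rangle\ge0$ for all $i$.

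Since $\|p_j\|<2$ and $\|p_j-p_i\|<3$, this condition holds whenever $\|x-z_j\|\le2\delta$. It also holds on the ray $z_j+\mathbb R_+p_j$, since $\langle p_j,p_j-p_i\rangle\ge0$.

Choose $t_0$ so that $\tau_\infty=1$, and $K$ so that $1-\tau_K\le\delta$. Define

$$x^k=z_K+\Big(\sum_{i=k}^{K-1}\tau_i\Big)p_K\quad(k\le K),\qquad x^k=z_k+\sum_{i=K}^{k-1}(1-\tau_i)p_i\quad(k\ge K).$$

Sums of consecutive $p_i$ have norm at most $2$, and $1-\tau_i$ is nonnegative and nonincreasing. Abel summation gives $\|x^k-z_k\|\le2\delta$ for $k\ge K$. Hence $\nabla f(x^k)=p_{\max\{k,K\}}$ and $x^{k+1}=x^k-\tau_k\nabla f(x^k)$ for all $k$.

For $k<K$ we have $\lambda_k=\mu_k=0$. For $k\ge K$,

$$\mu_k=\frac{1+2\eta^2}{1+\eta^2},\qquad\lambda_k^2=2\mu_k .$$

For small $\eta$ no reset occurs, while $\|u^k\|\ge1$ for all $k$.

(iii) Take $f(x)=x^2/2$ on $\mathbb R$ and $x^0=1$. Choose $t_0$ such that $2<\tau_\infty\le c_0$ and no $\tau_k$ equals $1$. Then $\theta_k=\tau_k$, and $|u^k|=\prod_{i<k}|1-\tau_i|\to\infty$. ∎

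*Remark 6.1* Part (i) shows that the range $c_0<2$ of NPG-quad does not carry over to fractional quadratic programs. Identity (4.2) explains why. When the denominator grows sharply during a step, $D_f$ is close to $S_f$ rather than $S_f/2$. Part (ii) shows that $\sqrt2$ in Corollary 5.1(i) cannot be increased.

## 7 Conclusions

The condition of Hoai and Thai describes precisely the convex functions, the concave functions, and the two families (1.2), whose graphs lie on quadrics. It is also the weakest condition under which the secant curvature certifies descent for every convex regularizer. On this class, the secant stepsize rule is guaranteed to converge exactly when $c_0\le1$. For real-valued regularizers, NPG2 is guaranteed to converge exactly when $c_0\le\sqrt2$.

Two questions remain open:

(i) For arbitrary domains, our results place the threshold of NPG2 in $[\sqrt5-1,\sqrt2]$ but do not determine it.

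(ii) We do not know whether Corollary 5.1(ii) holds when $C$ is an arbitrary unbounded closed convex set.

By Theorem 4.1, the only smooth terms to consider in either question, beyond convex and concave ones, are those in (1.2).
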